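# On Hardness of Constraint Satisfaction with Lists over Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph Pricing and Restricted Maximum Acyclic Subgraph are constraint satisfaction problems whose approximation factors do not grow with the size of the domain. We ask which problems share this property. We answer the question for all maximization problems with nonnegative payoffs of fixed arity in which every variable comes with an arbitrary finite list of allowed labels.

Unless $P=NP$, the optimal value of such a problem can be approximated within a constant factor if and only if its basic linear programming relaxation has a bounded integrality gap. More precisely, an integrality gap of $\gamma$ implies NP-hardness within a factor $\Omega(\log\gamma)$, where the constant depends only on the arity. The earlier general reduction, due to Khot and Saket, loses the logarithm of the domain size. Our proof does not use the Unique Games Conjecture.

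As an application, we show that, unless $P=NP$, Maximum List $H$-Coloring over a family of $K_{t,t}$-free graphs has a constant-factor approximation exactly when the family has bounded degeneracy. We also show that the lists are needed. Without them, there are problems whose optimal value can be approximated within $1+\varepsilon$ and whose integrality gap is arbitrarily large.

## 1 Introduction

A seller who sets prices for buyers interested in pairs of items is solving a constraint satisfaction problem (CSP). The items are the variables, the prices are the labels, and each buyer pays a function of two labels. For a CSP with $L$ labels and binary constraints, a random labeling is an $L^2$-approximation. This is of little use to the seller, since the number of relevant prices is unbounded. Nevertheless, the Graph Pricing problem has a 4-approximation [1].

Khandekar, Kimbrel, Makarychev, and Sviridenko [10] studied Graph Pricing from this point of view. They also introduced the Restricted Maximum Acyclic Subgraph problem, in which every vertex of a digraph picks an integer from its own list, and an arc pays 1 if its tail picks a smaller integer than its head. This problem, too, has a constant-factor approximation, however long the lists are. Label Cover has none. In this paper we determine what separates the two kinds of problems.

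A *language* $\Lambda$ of arity $k\ge2$ is a set of payoff functions $f:D^k\to\mathbb Q_{\ge0}$. Both $\Lambda$ and the set of labels $D$ may be infinite. An instance of *Restricted CSP*$(\Lambda)$ has finitely many variables and constraints. Each variable $v$ has a finite nonempty list $S_v\subseteq D$. Each constraint $e$ has distinct variables $e_1,\dots,e_k$ and a payoff $f_e$, which is a function from $\Lambda$ times a nonnegative weight. We must choose labels $l_v\in S_v$ so as to maximize
$$\sum_e f_e(l_{e_1},\dots,l_{e_k}).$$
We denote the maximum by $OPT$.

A solution of the *basic LP* consists of a distribution $\mu_v$ on every list and, for every constraint $e$, a distribution $\mu_e$ with marginals $\mu_{e_1},\dots,\mu_{e_k}$. Its value is $\sum_e\mathbb E_{\mu_e}f_e$, and we denote the largest value by $LP$. The *integrality gap* of $\Lambda$ is the supremum of $LP/OPT$ over all instances with $OPT>0$.

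For example, Graph Pricing has the payoffs $f_b(p,q)=(p+q)\cdot\mathbf 1[p+q\le b]$, and the basic LP is the relaxation studied in [10]. Its gap is at most 4 even with arbitrary price lists. To see this, let every item independently take its cheapest price with probability $1/2$, and a price drawn from $\mu_v$ otherwise.

### 1.1 Related work

Khandekar et al. [10] proved that the integrality gap for Graph Pricing is 4, and that the problem is hard to approximate within $2-\varepsilon$ under the Unique Games Conjecture (UGC). Lee [16] raised the hardness to $4-\varepsilon$. For Restricted Maximum Acyclic Subgraph, LP rounding gives the factors $2\sqrt2$ of Grandoni, Kociumaka, and Włodarczyk [7] and $2.344$ of Kenkre, Pandit, Purohit, and Saket [9].

On a fixed finite domain, Raghavendra [20] showed that a semidefinite program (SDP) gives the optimal approximation under the UGC. A proof of the UGC has recently been announced [19]; we do not need it. The basic LP is known to characterize the exact solvability of finite-valued CSPs [22]. Under the UGC it also characterizes the approximability of finite-domain minimization CSPs that contain the equality constraint [3, 4]. For maximization CSPs it is as strong as many rounds of the Sherali–Adams hierarchy [6], but it is often weaker than the SDP.

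The closest earlier result is due to Khot and Saket [13]. Under the UGC, they turn an integrality gap of $\gamma$ on $L$ labels into hardness within a factor $\Omega(\gamma/(k^3\log L))$. Their theorem needs no lists, and its bound is much stronger than ours when $L$ is small. It gives nothing once $\log L$ exceeds $\gamma$. Thus it leaves open whether a problem with an unbounded domain can have both an unbounded gap and a constant-factor approximation.

### 1.2 Our results and techniques

Our main result has no dependence on the number of labels.

**Theorem 1.1.** *For every $k\ge2$ there is a constant $C_k$ with the following property. Let $\Lambda$ be a language of arity $k$ and let $\rho\ge1$. If the integrality gap of $\Lambda$ exceeds $\exp(C_k\rho)$, then it is NP-hard to approximate the optimal value of Restricted CSP$(\Lambda)$ within a factor $\rho$. The hard instances use a fixed finite set of labels and of functions from $\Lambda$.*

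**Corollary 1.2.** *Let $\Lambda$ be a language of fixed arity with integrality gap $\gamma$, and let the payoffs of an instance be given as tables.*

1. *If $\gamma=\infty$, then Restricted CSP$(\Lambda)$ is NP-hard to approximate within every constant factor.*
2. *If $\gamma<\infty$, then the basic LP approximates the optimal value within $\gamma$. On every fixed finite set of labels, a randomized polynomial-time algorithm also finds a $(\gamma+\varepsilon)$-approximate labeling, for every fixed $\varepsilon>0$.*

So, to rule out a constant-factor approximation, it is enough to exhibit LP gap instances, of any size. We illustrate this with *Maximum List $H$-Coloring*, the Restricted CSP whose only payoff function is the adjacency indicator of a finite simple graph $H$. Recall that the degeneracy of $H$ is the largest minimum degree of a subgraph.

**Theorem 1.3.** *Let $H$ have degeneracy $d\ge1$. Maximum List $H$-Coloring has a randomized $8d$-approximation. If $H$ has no $K_{t,t}$ subgraph and $d\ge d_0(t)$, then the problem is NP-hard to approximate within a factor $\Omega(t^{-1}\log d)$.*

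Neither bound depends on the number of vertices of $H$. Finally, Theorem 1.1 is false without lists.

**Theorem 1.4.** *For all $\varepsilon>0$ and $\gamma\ge1$ there is a finite binary language on a finite set $D$ with the following property. On instances in which every list equals $D$, the optimal value can be approximated within $1+\varepsilon$ in polynomial time, and the integrality gap on these instances exceeds $\gamma$.*

The proof of Theorem 1.1 has two parts. Section 3 uses the standard long-code reduction, as in [11, 13, 20]. It shows that a language is either hard or *roundable*. Roughly, this means that every weakly correlated LP solution can be replaced, at a constant loss, by one that satisfies a hypercontractive inequality. If the correlations are below $1/\log L$, such a solution is nearly a product distribution and is easy to round. This is where the logarithm in [13] comes from.

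The main work, in Section 4, is to reach that situation at a loss independent of $L$. We split a hypercontractive solution into layers of mass $2^{-n}$. In the $n$-th layer, all variables of a constraint but one use only a tiny part of their probability. As in Lee's test [16], this makes the correlation small, here $2^{-\Omega(n)}$. At the same time, the remaining variable needs a list of only $2^{O(n)}$ labels to serve this layer. Thus each layer alone is easy.

The difficulty is that one label may serve an unbounded number of layers. We show that such a label can be resampled from a distribution determined by its low layers, and still serve some of its high layers. Otherwise, either the instance is already easy, or roundability on lists of constant size gives a large-margin embedding of the greater-than relation. Hilbert's inequality rules out such an embedding; for the logarithmic margin bound see also [5].

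The other three statements are proved in the appendices. We do not know whether the exponential in Theorem 1.1 can be replaced by a polynomial.

## 2 Preliminaries

The letter $C$ denotes positive constants that depend only on $k$ and may change from line to line. Auxiliary instances may have real weights.

All measures are nonnegative and live on finite sets, and inequalities between them are pointwise. We write $|m|$ for the total mass of $m$ and $\langle m,f\rangle$ for the integral of $f$. For a measure on a product set, $m^{(i)}$ is the marginal on coordinate $i$, and $m^{(-i)}$ is the joint marginal on the other coordinates.

An instance is *$k$-partite* if its variables are split into $k$ *sides* and $e_i$ always lies in side $i$.

The *correlation* of a pair $(X,Y)$ is the maximum of $\mathbb E[g(X)h(Y)]$ over functions of mean 0 and variance at most 1. For a distribution $\mu$ on $k$-tuples, $\mathrm{corr}_i(\mu)$ is the correlation between coordinate $i$ and the tuple of the other coordinates.

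**Lemma 2.1.** *Let $\mu_1,\dots,\mu_k$ be distributions, and let $m$ be a measure with $m^{(i)}\le\mu_i$ for all $i$.*

*(a) Adding a suitable product measure to $m$ gives a distribution with marginals $\mu_1,\dots,\mu_k$.*

*(b) Suppose that $m^{(i)}\le d^2\mu_i$ for all $i\ge2$, where $0<d\le1/2$. Then there is a distribution $\mu\ge m$ with these marginals and with $\mathrm{corr}_i(\mu)\le2\sqrt d$ for all $i$.*

*Proof.* (a) If $|m|<1$, add $(1-|m|)^{1-k}\prod_i(\mu_i-m^{(i)})$.

(b) We start with an observation. Suppose that the law of $(X,Y)$ is the sum of a measure $m'$ and a product measure, and that the $X$-marginal of $m'$ is at most $d$ times the law of $X$. For $g,h$ as above, the Cauchy–Schwarz inequality gives
$$\mathbb E[gh]=\langle m',gh\rangle+\frac{\langle m',g\rangle\langle m',h\rangle}{1-|m'|}\le\sqrt d+2d\sqrt d\le2\sqrt d .$$

Now let $\zeta=m^{(-1)}/d$. By (a), there is a product measure $\zeta'$ such that $\zeta+\zeta'$ has marginals $\mu_2,\dots,\mu_k$. Put $\xi=(\mu_1-m^{(1)})/(1-|m|)$ and
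$$\mu=m+\xi\times(\zeta-m^{(-1)})+\xi\times\zeta'.$$
This distribution has the required marginals. For $i=1$, apply the observation with $m'=m$, taking $X$ to be the last $k-1$ coordinates. For $i\ge2$, apply it with $m'$ equal to the first two terms, whose $i$-th marginal is $m^{(i)}/d\le d\mu_i$. □

We put $c_0=18^{-4}$. With $d^2=c_0$, part (b) gives correlations at most $1/9$.

**Definition 2.2.** Let $0<\alpha\le1$. A language is *$\alpha$-roundable* if the following holds for every $k$-partite instance and every LP solution $\mu$ with $\mathrm{corr}_i(\mu_e)\le1/9$ for all $e,i$. The same instance has an LP solution $\nu$, of at least $\alpha$ times the value of $\mu$, such that
$$\nu_e(A\times B)\le\Big(\nu_e^{(i)}(A)\,\nu_e^{(-i)}(B)\Big)^{1/(1+\mathrm{corr}_i(\mu_e))}\tag{1}$$
for all $e$, all $i$, all $A\subseteq S_{e_i}$, and all $B\subseteq\prod_{j\ne i}S_{e_j}$.

Inequality (1) stays true if the exponent is decreased. In particular, it holds with exponent $9/10$.

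We use two known theorems. A *unique game* is a distribution on the edges $(x,y)$ of a bipartite graph, together with a permutation $\phi_{xy}$ of $[R]$ for every edge. Its value is the maximum, over labelings $l$, of the probability that $l_x=\phi_{xy}(l_y)$. The first theorem is the standard consequence of the 2-to-2 Games Theorem.

**Theorem 2.3** (Khot, Minzer, and Safra [12]). *For every sufficiently small $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $2/5$ from those of value at most $\varepsilon$.*

The *influence* of coordinate $j$ on a function $g$ on a product space is $\frac12\mathbb E(g(z)-g(z'))^2$, where $z'$ is $z$ with coordinate $j$ resampled. The second theorem is the two-function case of Mossel's bound [17, Theorem 1.14], with the Gaussian term estimated by Nelson's hypercontractive inequality [18].

**Theorem 2.4.** *Let $(X,Y)$ take finitely many values and have correlation $\delta<1$. For every $\varepsilon>0$ there is a $\tau>0$ with the following property. Let $(X_j,Y_j)_{j\le R}$ be any number of independent copies of $(X,Y)$. If $g(X_1,\dots,X_R)$ and $h(Y_1,\dots,Y_R)$ take values in $[0,1]$ and all their influences are at most $\tau$, then*
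$$\mathbb E[gh]\le(\mathbb Eg\cdot\mathbb Eh)^{1/(1+\delta)}+\varepsilon .$$

## 3 Reduction from Unique Games

**Theorem 3.1.** *If $\Lambda$ is not $\alpha$-roundable and $\rho=5^{-k}/(3\alpha)\ge1$, then it is NP-hard to approximate the optimal value of Restricted CSP$(\Lambda)$ within a factor $\rho$. The hard instances use a fixed finite set of labels and of functions from $\Lambda$.*

*Proof.* Fix an instance and a solution $\mu$ that violate Definition 2.2. Let $V$ be the value of $\mu$, and let $L=\sum_v|S_v|$. Every solution satisfying (1) has value less than $\alpha V$. Integral solutions satisfy (1), so $V>0$. By compactness, there is an $\varepsilon>0$ such that every solution satisfying (1) up to an additive $\varepsilon$ also has value less than $\alpha V$.

Given a unique game, we create a variable $(y,v,z)$ with list $S_v$ for every right vertex $y$, every variable $v$, and every $z\in(\mathrm{supp}\,\mu_v)^R$. For each constraint $e$ we generate new constraints as follows, weighting each outcome by its probability.

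- Pick a left vertex $x$ from the marginal of the edge distribution. Pick edges $(x,y_1),\dots,(x,y_k)$ independently, conditioned on $x$.
- Pick strings $z^1,\dots,z^k$ whose $R$ columns are independent samples from $\mu_e$.
- Obtain $\tilde z^i$ from $z^i$ by resampling each entry from $\mu_{e_i}$, independently with probability $1/2$.
- Apply $f_e$ to the variables $(y_i,e_i,\tilde z^i\circ\phi_{xy_i})$, $i=1,\dots,k$.

Suppose that a labeling $l$ of the game has value at least $2/5$. Give $(y,v,z)$ the label $z_{l_y}$. By convexity, all $k$ edges are satisfied with probability at least $(2/5)^k$. With probability $2^{-k}$, no entry of column $l_x$ is resampled. When both events occur, the labels have law $\mu_e$. Thus $OPT\ge5^{-k}V$.

Conversely, consider any labeling of the new instance. Let $h_{y,v,a}(z)$ be the probability that $(y,v,\tilde z)$ has label $a$, and let
$$g_{x,v,a}(z)=\mathbb E_{y\mid x}\,h_{y,v,a}(z\circ\phi_{xy}),\qquad \nu^x_e(a_1,\dots,a_k)=\mathbb E\prod_i g_{x,e_i,a_i}(z^i).$$
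Since $\sum_a g_{x,v,a}=1$, each $\nu^x$ is an LP solution of the original instance. The value of the labeling is the expected value of $\nu^x$.

Call $x$ *flat* if all influences of all functions $g_{x,v,a}$ are at most $\tau$. The left side of (1) for $\nu^x$ is the expected product of the $[0,1]$-valued functions
$$\sum_{a\in A}g_{x,e_i,a}(z^i)\qquad\text{and}\qquad\sum_{b\in B}\prod_{j\ne i}g_{x,e_j,b_j}(z^j).$$
When a column is resampled, each of these changes by at most the sum of the absolute changes of at most $L$ functions $g_{x,v,a}$. So for flat $x$ their influences are at most $L^2\tau$. If $\tau$ is small enough, Theorem 2.4 shows that $\nu^x$ satisfies (1) up to $\varepsilon$, and hence has value less than $\alpha V$.

If $x$ is not flat, label it by a coordinate $j$ of influence greater than $\tau$ on some $g_{x,v,a}$. Influences are convex. Hence, with probability at least $\tau/2$ over $y$, the coordinate $\phi_{xy}^{-1}(j)$ has influence at least $\tau/2$ on $h_{y,v,a}$.

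Resampling multiplies the degree-$s$ part of a function by $2^{-s}$. So the influences of $h_{y,v,a}$ sum to at most $\max_s s4^{-s}\le1$. Thus $y$ has at most $2L/\tau$ coordinates of influence at least $\tau/2$ on some $h_{y,v,a}$, and we label $y$ by a random one of them. This shows that the game has value at least $\Pr[x\text{ is not flat}]\cdot\tau^2/(4L)$.

Therefore, if the value of the game is a sufficiently small constant, then $OPT\le2\alpha V$. The ratio between the two cases is $3\rho/2$, which leaves room to round the weights to rationals. Theorem 2.3 completes the proof. □

## 4 LP Integrality Gap of Roundable Languages

Throughout this section, $\Lambda$ is $\alpha$-roundable and we work with a $k$-partite instance. We regard labels of different variables as different objects, so that a label determines its variable.

Let $FIX$ be the largest LP value that remains after we choose one side and fix a label for each of its variables. Clearly $OPT\le FIX$, and shortening lists does not increase $FIX$. Our goal is to show that $FIX\ge\exp(-C/\alpha)\,LP$; induction on $k$ then bounds the gap.

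Suppose that every variable $v$ has a distribution $\tau_v$. Suppose also that each $m_e$ is a measure on the coordinates of $e$ other than $i$, with marginals bounded by the corresponding distributions $\tau_v$. Labeling side $i$ at random and applying Lemma 2.1(a), we get
$$\sum_e\langle\tau_{e_i}\times m_e,\,f_e\rangle\le FIX.\tag{2}$$

### 4.1 Choosing from short lists

Fix an integer $K\ge2$ and put $\eta=c_0\alpha/(2K)$. A *trial* consists of a constraint $e$, a sequence $A=(a^1,\dots,a^K)$ from $S_{e_1}$, a sequence $B=(b^1,\dots,b^K)$ from $S_{e_2}$, and a tuple $c$ of labels for $e_3,\dots,e_k$. The tuple $c$ is empty if $k=2$. The trial is *isolated* if
$$f_e(a^s,b^t,c)<\eta\,f_e(a^1,b^1,c)\qquad\text{for all }(s,t)\ne(1,1).$$

A *choice rule* $p$ assigns to every multiset of $K$ labels a distribution on its $K$ members, giving equal probabilities to equal labels. We write $p(A)$ for the probability given to the first entry of $A$. If the entries of $A$ are independent and identically distributed, then $\mathbb E\,p(A)=1/K$.

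The next lemma uses the minimax argument familiar from approximate polymorphisms [2].

**Lemma 4.1.** *There is a random pair of choice rules $(p,p')$ such that $\mathbb E\,(p(A)p'(B))^{9/10}\ge\eta$ for every isolated trial.*

*Proof.* There are finitely many trials, and the set of pairs of rules is compact. By the minimax theorem, it suffices to take a distribution $\omega$ on isolated trials and find one pair for which the $\omega$-average of $(p(A)p'(B))^{9/10}$ is at least $\eta$.

We build a new instance. Sides 1 and 2 each have a variable for every multiset, whose list is the set of its members. Every trial gives a constraint on the variables of $A$ and $B$ and on $k-2$ new variables with singleton lists given by $c$. Its payoff is $f_e/f_e(a^1,b^1,c)$ times the probability of the trial.

Give every multiset its empirical distribution. Apply Lemma 2.1(b) to the mass $c_0/K$ placed at $(a^1,b^1,c)$. We obtain a solution of value at least $c_0/K$ with correlations at most $1/9$. Hence there is a solution $\nu$ of value at least $2\eta$ that satisfies (1).

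By isolation, the tuples other than $(a^1,b^1,c)$ contribute at most $\eta$ in total. So the $\omega$-average of the mass of $(a^1,b^1,c)$ is at least $\eta$. Let $p,p'$ be given by the marginals of $\nu$ on sides 1 and 2. In an isolated trial, $a^1$ occurs once in $A$ and $b^1$ occurs once in $B$. Thus (1) bounds the mass of $(a^1,b^1,c)$ by $(p(A)p'(B))^{9/10}$. □

### 4.2 Shortening the lists on one side

Let every variable $v$ have a distribution $\sigma_v$. A *block* $r$ has a constraint $e(r)$, an integer *level* $n(r)\ge1$, numbers $w_r,\lambda_r>0$, and a distribution $Q_r$ on the tuples of labels for $e(r)$. A finite family of blocks is *admissible* if it satisfies the following conditions.

- **(B1)** $f_{e(r)}\ge\lambda_r$ on the support of $Q_r$.
- **(B2)** For all $e$, all $n$, and all $i\ge2$,
$$\sum_{r:\,e(r)=e}w_rQ_r^{(1)}\le\sigma_{e_1},\qquad\sum_{r:\,e(r)=e,\ n(r)=n}w_rQ_r^{(i)}\le k^22^{-n/4}\sigma_{e_i}.$$
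- **(B3)** $Q_r^{(1)}\le(4k\,2^{n(r)})^9\,\sigma_{e(r)_1}$.
- **(B4)** $Q_r(A\times B)\le2\big(Q_r^{(1)}(A)\,Q_r^{(-1)}(B)\big)^{4/5}$ for all sets $A,B$.

Let $W=\sum_rw_r\lambda_r$, and let $n_e$ be the least level of a block of $e$.

**Lemma 4.2.** *There is a $\beta=\exp(-C/\alpha)$ such that for every nonempty admissible family one of the following holds.*

1. *$FIX\ge\beta W$.*
2. *The lists on side 1 can be replaced by sublists $S'_u$ that admit an LP solution $\mu$ of value at least $\beta W$ with the following property. If $e$ has no block, then $\mu_e$ is a product distribution. Otherwise, for all $i$,*
$$\mathrm{corr}_i(\mu_e)\le1/\max\{9,\ n_e,\ \ln|S'_{e_1}|\}.$$

*Proof.* Scale the payoffs and the numbers $\lambda_r$ so that $W=1$. Put
$$M=\lceil\exp(40/(c_0\alpha))\rceil,\qquad K=M^5,\qquad\varepsilon=1/(8K^2).$$
All losses below are at most $CM^C$, which gives the stated $\beta$. We write a tuple of labels as $(a,b,c)$, as in Section 4.1, and abbreviate $y=(b,c)$.

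**Step 1: a random experiment.** Pick a block $r$ with probability $w_r\lambda_r$, and then a tuple $(a,b,c)$ from $Q_r$. We call this the *base law*. Let $\pi_u$ be the law of $a$ given that its variable is $u$. Let $\tau_v$ be the law of $b$ given that its variable is $v$. For variables that occur in no block, choose these distributions arbitrarily.

For each $a$, order the conditional law of $r$ given $a$ by nondecreasing level. Cut it into $M$ consecutive parts of mass $1/M$, splitting atoms if necessary. Let $g_j(a,r)\in[0,1]$ be the fraction of the atom $r$ that lies in part $j$. Let $h_j(a)$ be the largest level in part $j$.

Now pick $a$ from the base law. Independently for $j=1,\dots,M$, pick $r_j$ from part $j$, and pick $y_j=(b_j,c_j)$ from $Q_{r_j}$ conditioned on $a$. Then
$$\Pr[a,\ r_j=r,\ y_j=y]=M\,g_j(a,r)\,w_r\lambda_r\,Q_r(a,y),\tag{3}$$
and the average of these laws over $j$ is the base law.

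Put $Z_i=(r_1,\dots,r_i,h_i(a))$. Let the sequence $A_i$ consist of $a$, followed by $K-1$ fresh independent samples from the conditional law of $a$ given $Z_i$. Let $B_j$ consist of $b_j$, followed by $K-1$ fresh independent samples from $\tau_v$, where $v$ is the variable of $b_j$. *Trial $(i,j)$* is $(e(r_j),A_i,B_j,c_j)$.

**Step 2: for some $i<j$, trial $(i,j)$ is isolated with probability less than $1/2$.** Draw $(p,p')$ from Lemma 4.1, independently of the experiment. Let $X_i=p(A_i)^{9/10}$ and $Y_j=p'(B_j)^{9/10}$.

Given $Z_i$, the entries of $A_i$ are independent and identically distributed. For a uniformly random $j$, the same is true of $B_j$ given its variable. Thus, for every fixed $(p,p')$,
$$\mathbb E[p(A_i)\mid Z_i]=\frac1K,\qquad\frac1M\sum_j\mathbb E\,p'(B_j)=\frac1K.\tag{4}$$
In particular, $\sum_i\mathbb EX_i^2$ and $\sum_j\mathbb EY_j^2$ are at most $M/K$. Hilbert's inequality [8] says that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm less than 4. Hence
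$$\sum_{i\ne j}\frac{\mathbb E[X_iY_j]}{j-i}\le\frac{4M}K.\tag{5}$$

We claim that the terms with $j<i$ are negligible. Integrating (B4) over level sets and using Jensen's inequality, we get
$$\mathbb E_{Q_r}[\varphi(a)\psi(b)]\le2\,(\mathbb E_{Q_r}\varphi)^{4/5}(\mathbb E_{Q_r}\psi)^{4/5}$$
for all $[0,1]$-valued functions $\varphi,\psi$. Fix $(p,p')$ and $j<i$, and put
$$\varphi_r(a)=g_j(a,r)\,\mathbb E[X_i\mid a,\ r_j=r],\qquad\psi(b)=\mathbb E[Y_j\mid b_j=b].$$
The formula for $\psi$ involves only $p'$ and $\tau_v$, so it defines the same function for all $j$.

Since $Z_i$ determines $r_j$, equations (3) and (4) give $\mathbb E_{Q_r}\varphi_r\le K^{-9/10}$ for every $r$. They also give $\sum_rw_r\lambda_r\mathbb E_{Q_r}\psi\le K^{-9/10}$. The sequences $A_i$ and $B_j$ are independent given $(a,r_j)$. Therefore
$$\mathbb E[X_iY_j]=M\sum_rw_r\lambda_r\,\mathbb E_{Q_r}[\varphi_r\psi]\le2MK^{-36/25}\le\frac2{MK}.$$

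Suppose that every trial with $i<j$ is isolated with probability at least $1/2$. Then $\mathbb E[X_iY_j]\ge\eta/2$ for $i<j$, by Lemma 4.1. As $\sum_{i<j}1/(j-i)\ge M(\ln M-1)$, the left side of (5) is at least
$$\frac MK(\ln M-1)\Big(\frac{c_0\alpha}4-\frac2M\Big)\ge\frac MK\cdot\frac{39}8 .$$
This contradicts (5).

We can thus fix $i<j$ and positions $(s,t)\ne(1,1)$ with the following property. If $x$ is entry $s$ of $A_i$ and $b'$ is entry $t$ of $B_j$, then
$$\Pr\big[f_{e(r_j)}(x,b',c_j)\ge\eta\lambda_{r_j}\big]\ge\frac1{2K^2}=4\varepsilon.\tag{6}$$

Let $T(a,x)$ be the probability of $x$ given $a$. The kernel $T$ preserves each $\pi_u$. Since $j>i$, the label $x$ is independent of $(r_j,y_j)$ given $a$. Call a label $a$ of $u$ *good* if $\pi_u(a)\ge\varepsilon\sigma_u(a)$ and $\pi_u(a)>0$. The label $a$ in the experiment is good with probability at least $1-\varepsilon$.

**Step 3: the case $t\ne1$.** Here $b'$ is a fresh sample from $\tau_v$. Define
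$$m_e(x,c)=\sum_{r:\,e(r)=e}\ \sum_{a\text{ good}}\ \sum_b w_r\,Q_r(a,b,c)\,T(a,x).$$
By (3) and (6),
$$M\sum_e\langle\tau_{e_2}\times m_e,f_e\rangle\ \ge\ \mathbb E\Big[\mathbf 1[a\text{ is good}]\,\frac{f_{e(r_j)}(x,b',c_j)}{\lambda_{r_j}}\Big]\ \ge\ \varepsilon\eta .$$
By (B2) and the invariance of $\pi_{e_1}$, the marginal of $m_e$ on $x$ is at most $\pi_{e_1}/\varepsilon$. Its marginal on any other variable $v$ is at most $C\sigma_v$. Applying (2) to the measures $\varepsilon m_e/C$, we get $FIX\ge\varepsilon^2\eta/(CM)$. This is the first alternative.

**Step 4: the case $t=1$.** Now $b'=b_j$, and $x$ is a fresh sample from the law of $a$ given $Z_i$. Write $h(a)=h_i(a)$, and put
$$N_h=\Big\lceil\varepsilon^{-1}2^h\big(M(4k2^h)^9/\varepsilon\big)^M\Big\rceil,\qquad\text{so that}\qquad\ln N_h\le CM^2h .$$
We claim that, with probability at least $1-2\varepsilon$,
$$\Pr[a\mid Z_i]\le N_{h(a)}\,\pi_u(a).\tag{7}$$

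Condition on the variable $u$ of $a$, and let $P_u(r)$ be the base probability of $r$ given $u$. For $z=(r_1,\dots,r_i,h)$, put $\omega(z)=2^{-h}\prod_{l\le i}P_u(r_l)$. This is a distribution, so $\Pr[Z_i=z\mid u]\ge\varepsilon\omega(z)$ holds at the realized $z$ with probability at least $1-\varepsilon$.

The realized blocks $r_1,\dots,r_i$ have levels at most $h$. If $a$ is good, (3) and (B3) show that each $r_l$ has probability at most $P_u(r_l)\,M(4k2^h)^9/\varepsilon$ given $a$. Hence $\Pr[Z_i=z\mid a]\le\varepsilon N_h\,\omega(z)$. Bayes' rule now gives (7).

The pair $(x,Z_i)$ has the same law as $(a,Z_i)$, so the claim also holds for $x$. Let $T'(a,x)$ be the probability, given $a$, that the sample is $x$ and that it satisfies (7). Then $T'\le T$ and $T'(a,x)\le N_{h(a)}\pi_u(x)$. Moreover, $T'(a,x)=0$ unless $h(x)=h(a)$. Define
$$m_e(x,y)=\varepsilon\sum_{r:\,e(r)=e}\ \sum_{\substack{a\text{ good}\\h(a)\le n(r)}}w_r\,Q_r(a,y)\,T'(a,x),\qquad\zeta_{e,h}=\sum_{\substack{r:\,e(r)=e\\n(r)\ge h}}w_rQ_r^{(-1)}.$$

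We always have $h(a)\le n(r_j)$, because $j>i$. With probability at least $\varepsilon$, the event in (6) occurs, $a$ is good, and $x$ satisfies (7). As in Step 3, it follows that
$$\sum_e\langle m_e,f_e\rangle\ge\varepsilon^2\eta/M .$$
With $u=e_1$, we also have
$$m_e^{(1)}\le\pi_u,\qquad m_e(x,y)\le N_{h(x)}\,\pi_u(x)\,\zeta_{e,h(x)}(y),\qquad\sum_{x:\,h(x)=h}m_e(x,y)\le\zeta_{e,h}(y).\tag{8}$$

**Step 5: sampling the sublists.** We continue with the case $t=1$. Let $\pi_u[h]$ be the $\pi_u$-probability that $h(x)=h$. Every variable $u$ of side 1 picks an integer $h\ge1$ with probability
$$q_h=\frac12\Big(\pi_u[h]+\frac1{h(h+1)}\Big).$$
If $\pi_u[h]=0$, it keeps one arbitrary label and its constraints get the zero measure. Otherwise it draws $x_1,\dots,x_{N_h}$ independently from $\pi_u$ conditioned on $h(x)=h$. These labels form $S'_u$, and $\mu_u$ is their empirical distribution.

For a constraint $e$ with $e_1=u$, form the matrix
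$$\tilde m_e(l,y)=\frac{\pi_u[h]}{2q_hN_h}\cdot\frac{m_e(x_l,y)}{\pi_u(x_l)},$$
and view it as a measure on the tuples $(x_l,y)$. Its expected payoff is $\frac12\langle m_e,f_e\rangle$. By (8), every row sums to at most $1/N_h$. Also by (8), given $h$, both the entries of column $y$ and the expected sum of that column are at most $\zeta_{e,h}(y)/(2q_h)$.

Delete every column whose sum exceeds three times this bound. Given $h$ and any one sample $x_l$, a column survives with probability at least $1/2$, by Markov's inequality. So some outcome of all the random choices has total payoff at least $\varepsilon^2\eta/(4M)$. Fix this outcome.

Let $e$ have a block, and put $\ell=\max\{h,n_e\}$. The first marginal of $\tilde m_e$ is at most $\mu_u$. By (B2), its marginal on any other variable $v$ of $e$ is at most
$$3h(h+1)\sum_{n\ge\ell}k^22^{-n/4}\sigma_v\le C\,2^{-\ell/5}\sigma_v .$$
Multiply $\tilde m_e$ by $\kappa M^{-8}$, where $\kappa$ is a small constant. Apply Lemma 2.1(b), with $\mu_v=\sigma_v$ outside side 1. All correlations are then at most $C\kappa^{1/4}M^{-2}2^{-\ell/20}$. For a suitable $\kappa$ depending only on $k$, this is at most $1/\max\{9,n_e,\ln N_h\}$.

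Constraints without blocks get product distributions. This gives the second alternative. □

### 4.3 Fixing a side

**Lemma 4.3.** *$FIX\ge\exp(-C/\alpha)\,LP$.*

*Proof.* Assume that $LP>0$. For a set $J$ of sides, a *$J$-solution* is an LP solution $\mu$ on some sublists $S_v$ in which all correlations are at most $1/9$ and
$$\mathrm{corr}_i(\mu_e)\cdot\ln|S_{e_i}|\le1\qquad\text{for all $e$ and all }i\in J.$$
Applying Lemma 2.1(b) to $c_0$ times an optimal solution gives an $\emptyset$-solution of value at least $c_0LP$.

Consider a $J$-solution of value $V>0$. We show that either $FIX\ge\exp(-C/\alpha)V$, or there is a side $i\notin J$ and a $(J\cup\{i\})$-solution of value at least $\exp(-C/\alpha)V$. The lemma follows after at most $k+1$ such steps. Let $\nu$ be the solution of value at least $\alpha V$ given by Definition 2.2.

**Removing the nearly independent part.** For $i\in J$, write a tuple as $(a,y)$, where $a$ is coordinate $i$. Remove it from $\nu_e$ if
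$$\nu_e(a,y)\le\exp(k+1)\,\nu_e^{(i)}(a)\,\nu_e^{(-i)}(y).$$
Let $m_e$ be what remains after this is done for all $i\in J$. By (2), the removed value is at most $k\exp(k+1)\,FIX$. So we are done unless $\sum_e\langle m_e,f_e\rangle\ge\alpha V/2$, which we now assume.

Let $L_e=\max_{i\in J}|S_{e_i}|$, with $L_e=1$ if $J$ is empty. We claim that
$$|m_e|\le L_e^{-k}.\tag{9}$$
We may assume that $L_e=|S_{e_i}|\ge2$ for some $i\in J$. Fix $a\in S_{e_i}$, and let $B$ be the set of $y$ for which $(a,y)$ is not removed. Put $\theta=\nu_e(\{a\}\times B)$. By (1),
$$\theta^{1+1/\ln L_e}\le\nu_e^{(i)}(a)\,\nu_e^{(-i)}(B)\le\theta\exp(-k-1).$$
Hence $\theta\le L_e^{-k-1}$, and summing over $a$ gives (9).

If $J$ contains all sides, then (9) shows that $m_e$ is bounded by the uniform distribution on tuples. A uniformly random labeling then gives $FIX\ge OPT\ge\alpha V/2$. So assume that some side is outside $J$.

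**Layers.** Lay out the mass of $m_e$ on the interval $(0,|m_e|]$ in order of nonincreasing payoff. Let $F_e(t)$ be the payoff at the point $t$, and put $F_e(t)=0$ for $t>|m_e|$. For $n\ge1$, *layer $n$* is the part of $m_e$ that lies on $(2^{-n},2^{1-n}]$. Its payoffs are at least $\lambda_{e,n}=F_e(2^{1-n})$. Moreover,
$$\langle m_e,f_e\rangle\le\sum_n2^{-n}\lambda_{e,n+1}\le2\sum_n2^{-n}\lambda_{e,n}.$$
Keep finitely many layers with $\lambda_{e,n}>0$, so that the sum of $2^{-n}\lambda_{e,n}$ over the kept layers is at least $\alpha V/6$. A kept layer has mass exactly $2^{-n}$, and $2^{-n}\le L_e^{-2}$ by (9).

Let $\sigma_v$ be uniform on $S_v$ for the sides in $J$, and let $\sigma_v=\nu_v$ for the other sides. Call a label $a$ of $v$ *heavy* in a kept layer of level $n$ if its marginal mass in that layer exceeds $k^22^{-n/4}\sigma_v(a)$. Sides in $J$ have no heavy labels, since $2^{-n}\le2^{-n/2}/L_e$.

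The heavy labels of any other variable $v$ have $\nu_v$-measure at most $2^{-3n/4}/k^2$. By (1), the tuples that are heavy in two given coordinates have mass at most
$$(2^{-3n/2}/k^4)^{9/10}\le2^{-n}/k^2 .$$
Thus at least half of the layer has at most one heavy coordinate. So there are a side $i\notin J$ and a part of the layer, of mass at least $2^{-n}/(2k)$, in which no coordinate other than $i$ is heavy.

Retain only this part of each layer. Then retain only the layers that chose one common side $i$, picked so that we keep a $1/k$ fraction of the sum of $2^{-n}\lambda_{e,n}$. Renumber the sides so that $i=1$.

**Blocks.** Let $m$ be the retained part of layer $n$ of $e$, and put $\kappa=2^{-n}/(4k)$. While $|m|\ge\kappa$, choose a rectangle $A\times B$ that maximizes
$$m(A\times B)\big/\chi^{4/5},\qquad\text{where }\chi=\nu_e^{(1)}(A)\,\nu_e^{(-1)}(B)>0 .$$
Create a block $r$ of level $n$ with $w_r=m(A\times B)$ and $\lambda_r=\lambda_{e,n}$. Let $Q_r$ be $m$ conditioned on the rectangle. Then delete the rectangle from $m$.

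The blocks of this layer have total mass at least $\kappa$, so $W\ge\alpha V/(24k^2)$. Conditions (B1) and (B2) hold by construction.

Comparing $A\times B$ with the full rectangle and using (1), we get $\kappa\chi^{4/5}\le w_r\le\chi^{9/10}$. Hence $\chi\ge\kappa^{10}$ and $w_r\ge\kappa^9$. This gives (B3).

To check (B4), let $\nu_A$ and $\nu_B$ be $\nu_e^{(1)}$ and $\nu_e^{(-1)}$ conditioned on $A$ and $B$. By maximality,
$$Q_r(A'\times B')\le(\nu_A(A')\,\nu_B(B'))^{4/5}\qquad\text{for all }A'\subseteq A,\ B'\subseteq B.$$
Applying this to $(A\setminus A')\times B$ gives
$$1-Q_r^{(1)}(A')\le(1-\nu_A(A'))^{4/5}\le1-\tfrac45\nu_A(A').$$
So $\nu_A\le\frac54Q_r^{(1)}$, and in the same way $\nu_B\le\frac54Q_r^{(-1)}$. Since $(25/16)^{4/5}<2$, condition (B4) follows.

Now apply Lemma 4.2. In its first alternative we are done. In its second alternative, the lists on the sides in $J$ are unchanged, and $n_e\ge\ln L_e$ because $2^{-n_e}\le L_e^{-2}$. Thus the new solution is a $(J\cup\{1\})$-solution of value at least $\beta W$. □

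**Theorem 4.4.** *An $\alpha$-roundable language of arity $k$ has integrality gap at most $\exp(C/\alpha)$.*

*Proof.* Given any instance, assign its variables to $k$ sides at random. Keep the constraints that have $e_i$ in side $i$ for all $i$. Some outcome retains a $k^{-k}$ fraction of the LP value, and $OPT$ does not increase. By Lemma 4.3, we can then fix the labels of some side $i$, losing a further factor $\exp(C/\alpha)$.

If $k=2$, the remaining constraints are unary, so $LP=OPT$ for the remaining instance. If $k>2$, the remaining instance is over the language of arity $k-1$ obtained from $\Lambda$ by substituting labels for argument $i$. That language is $\alpha$-roundable, because a substituted label can be represented by a new variable with a singleton list. We conclude by induction on $k$. □

*Proof of Theorem 1.1.* Put $\alpha=5^{-k}/(3\rho)$ and $C_k=3\cdot5^kC$, with $C$ from Theorem 4.4. If the gap exceeds $\exp(C_k\rho)=\exp(C/\alpha)$, then $\Lambda$ is not $\alpha$-roundable. Now apply Theorem 3.1. □

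## A Proof of Corollary 1.2

The first part follows from Theorem 1.1. For fixed $k$ the basic LP has polynomial size, so it remains to find a labeling when all lists lie in a fixed finite set $D_0$. We use the variable folding method of Raghavendra and Steurer [21].

Solve the LP and fix a large integer $N$. Put every variable into one of $N$ random buckets, and drop the constraints that have two variables in the same bucket. Round each $\mu_v(a)$ up to a multiple of $1/N$. Merge all variables that have the same list, the same bucket, and the same rounded vector. The result is an instance of Restricted CSP$(\Lambda)$ with a bounded number of variables.

The measures $\mu_e/(1+|D_0|/N)$ have marginals bounded by the normalized rounded vectors. By Lemma 2.1(a), the expected LP value of the merged instance is at least
$$\frac{1-k^2/N}{1+|D_0|/N}\,LP .$$
We solve the merged instance by exhaustive search, which earns at least $1/\gamma$ of its LP value. Every original variable then takes the label of its class. □

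## B Hardness of the biclique-free case

*Proof of Theorem 1.3.* We begin with the algorithm. Solve the LP, and orient $H$ so that all outdegrees are at most $d$. Every label $a$ picks a pointer $t(a)$. It is each outneighbor of $a$ with probability $1/d$, and a dummy symbol with the remaining probability.

Every variable independently becomes a *head* or a *tail*, with equal probabilities. A head $v$ draws a symbol from $\mu_v$ and takes it as its label. A tail $v$ draws a symbol from the law of $t(a)$, where $a\sim\mu_v$, and takes a label from its list that points to this symbol. We make all the draws by the correlated sampling of Kleinberg and Tardos [14]. Two variables then both draw a given symbol with at least half the smaller of their probabilities for it.

If $e_1$ is a tail and $e_2$ is a head, they both draw $b$ with probability at least $\frac12\sum_{a:\,t(a)=b}\mu_e(a,b)$. In that case $e$ is satisfied. The opposite orientation is symmetric. Thus the expected value is at least $LP/(8d)$.

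We now construct a gap instance. Pass to an induced subgraph of $H$ with minimum degree at least $d$. Let $m$ be the uniform distribution on its ordered adjacent pairs, and let $\sigma$ be the marginal of $m$. Then $\sigma(a)\le1/d$ and $m(a,b)\le\min\{\sigma(a),\sigma(b)\}/d$.

Let $S,S'$ be independent random sets, each containing every vertex independently with probability $1/d$. The instance has a left and a right variable for every nonempty set, with that set as its list. The constraint between the left copy of $S$ and the right copy of $S'$ has the probability of $(S,S')$ as its weight.

Call a pair $(a,b)\in S\times S'$ *typical* if the four numbers
$$d\,\sigma(S),\qquad d\,\sigma(S'),\qquad\frac{d\,m(\{a\}\times S')}{\sigma(a)},\qquad\frac{d\,m(S\times\{b\})}{\sigma(b)}$$
are at most 16. Given that $a\in S$ and $b\in S'$, each of them has mean at most 2. So the pair is typical with probability at least $1/2$.

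If $d\sigma(S)\le16$, give the variables of $S$ a distribution that is at least $d\sigma/16$ on $S$. Give the other variables arbitrary distributions. In the constraint $(S,S')$, put mass $d^2m(a,b)/256$ on every typical pair. The marginals of this measure are bounded by the distributions just chosen. By Lemma 2.1(a), $LP\ge1/512$.

Consider any labeling. Let $x_a$ and $y_a$ be the probabilities that the variables of $S$ and of $S'$ have label $a$. Then $0\le x_a,y_a\le1/d$, and each of the two vectors sums to at most 1. The value of the labeling is the sum of $x_ay_b$ over adjacent pairs.

This bilinear form is largest when $dx$ and $dy$ are indicators of sets of size at most $d$. By the Kővári–Sós–Turán theorem [15], two such sets span $O_t(d^{2-1/t})$ adjacent pairs. Hence $OPT=O_t(d^{-1/t})$, and the gap is $\Omega_t(d^{1/t})$. Theorem 1.1 gives the hardness. □

## C The case without lists

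*Proof of Theorem 1.4.* Fix a small $\delta>0$ and put $\xi=1-\delta$. We choose integers $s$, $q$, and $d$ below, in this order.

A *frame* is an orthonormal sequence $Z=(z_a)_{a\in\mathbb Z_q}$. For $g\in\mathbb Z_q$, put
$$t_g(Z,Z')=\frac1q\sum_a\langle z_a,z'_{a+g}\rangle .$$
The inequalities of Jensen and Bessel give $\sum_gt_g(Z,Z')^2\le1$.

Let $\mathcal N$ be a fine finite net of frames in $\mathbb R^d$, closed under cyclic shifts. A label is a sequence $(Z_0,\dots,Z_s)$ of frames from $\mathcal N$. The language consists of the $q$ functions
$$f_g=\xi^{s+1}+\delta\sum_{\ell=0}^s\xi^\ell\,\big|t_g(Z_\ell,Z'_\ell)\big|^{2^{-\ell}} .$$
Their values lie in $[\xi^{s+1},1]$, so they can be made rational with an arbitrarily small relative error.

Consider two variables joined by all $q$ constraints, each of weight $1/q$. Fix a label, and let both variables be uniform on its $q$ cyclic shifts. For each $g$, the shifts can be coupled so that $f_g=1$. Thus $LP=1$. On the other hand, $\sum_gt_g^2\le1$ and concavity give
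$$OPT\le\xi^{s+1}+q^{-2^{-s-1}} .$$
This is less than $1/\gamma$ if $s$, and then $q$, are large enough.

Now consider any instance of total weight 1 in which all lists are full. Let $w_e$ be the weights. Given one frame for every variable, let $t_e$ be the value of the corresponding $t_g$ on the frames of $e$.

Let $U_\ell$ be the maximum of $\sum_ew_e|t_e|^{2^{-\ell}}$ over frames of arbitrary dimension. Let $P_\ell$ be the same maximum subject to $t_e\ge0$ for all $e$. The second problem maximizes a concave function of a Gram matrix under linear constraints. So $P_\ell$ can be computed to any fixed additive accuracy in polynomial time.

Clearly $P_\ell\le U_\ell$. We claim that $U_{\ell-1}\le P_\ell$. Given a frame $Z$, let $\Phi_a$ be $q^{-1/2}$ times the concatenation of $z_a,z_{a+1},\dots,z_{a+q-1}$. Then $\langle\Phi_a,\Phi'_{a+g}\rangle=t_g(Z,Z')$. So $(\Phi_a\otimes\Phi_a)_a$ is a frame, and passing to these frames replaces every $t_e$ by $t_e^2$. This proves the claim.

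Put
$$U=\xi^{s+1}+\delta\sum_{\ell=0}^s\xi^\ell U_\ell,\qquad P=\xi^{s+1}+\delta\sum_{\ell=1}^s\xi^\ell P_\ell .$$
The claim and the bound $U_s\le1$ give $\xi U\le P\le U$.

It remains to compare $U$ with $OPT$. Clearly $OPT\le U$. Take frames that attain each $U_\ell$, map them to $\mathbb R^d$ by a normalized random Gaussian matrix, and replace every image by the nearest frame of $\mathcal N$.

For a fixed constraint and a fixed $\ell$, the map preserves the inner products of the $2q$ vectors up to $o(1)$ with probability $1-o(1)$, as $d\to\infty$. An almost orthonormal sequence is close to a frame. Hence, if $d$ is large and $\mathcal N$ is fine in terms of $\delta,s,q$ alone, the expected loss per unit of weight is at most $\delta\xi^{s+1}\le\delta U$. Thus $\xi U\le OPT\le U$.

Both $P$ and $OPT$ lie between $\xi U$ and $U$. For small enough $\delta$, computing $P$ therefore approximates $OPT$ within $1+\varepsilon$. □
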